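# Lower Bounds for Optimizing Potts Energy with One Pass of Hierarchical Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical fusion approximately minimizes Potts energy with $k$ labels by merging labelings up a binary tree. For the complete binary tree, Veksler proved an approximation factor of $2\log_2 k$ after one pass. We show that neither a better way of fusing nor a better tree can, by itself, improve this by more than a factor of $2+o(1)$.

First, we fix the tree and allow any fusion rule, even a randomized one of unlimited running time, provided that a node sees the unary terms of only the labels below it. The factor is then at least the Strahler number of the tree, which is $\log_2 k$ for the complete tree. The examples are very long chains with unit weights and two-valued unary terms. On such chains $\log_2 k$ is the exact optimum for the complete tree.

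Second, we keep exact fusion and allow the tree to depend on the energy. We construct one energy, on a forest with $O(k^4)$ pixels, on which every tree loses a factor of at least $\log_2 k-7$. On the same energy, one iteration of expansion, initialized with its first label, loses a factor of at least $k/6-3$ in every label order.

## 1. Introduction

Potts energy is a standard model of piecewise constant labelings in computer vision. Minimizing it is NP-hard, but a factor of 2 is achieved by running the expansion algorithm to convergence [2], or by rounding a linear program [6].

Considerable effort has gone into getting a good labeling sooner. In [1], the next expansion label is selected adaptively. In [5], part of an optimal solution is found with $O(\log k)$ max-flows. In [8, 9], several labelings are improved in parallel and then combined with fusion moves.

Veksler [13] showed that a guarantee is available after just $k-1$ max-flows. Her algorithm places the labels at the leaves of a balanced binary tree and performs one fusion at each internal node. It takes $O(\log k)$ parallel rounds and has approximation factor $O(\log k)$. She also observed that one iteration of expansion is the same algorithm on a degenerate tree, and has factor $O(k)$.

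There are two natural ways to seek a constant factor with the same number of fusions. The first is to fuse differently. A fusion of lowest energy may discard a label that is needed higher in the tree, so a node might do better by reweighting edges, by randomizing, or by consulting all the data terms in its subtree. The second is to choose the tree from the data. This is suggested in [13], where the analysis favors trees that keep labels with a long common boundary close together.

We prove that each approach has a logarithmic barrier.

**Any fusion rule.** Fix the tree in advance, and let each node choose its fusion in any manner from the graph, the unary terms of its own labels, and shared random bits. Then the approximation factor is at least the Strahler number of the tree (Theorem 1). This gives $\log_2 k$ for the complete binary tree and $\Omega(\log k)$ for every tree of height $O(\log k)$. A constant factor requires height $k^{\Omega(1)}$. The examples come from Ramsey's theorem and are very large. They shrink to polynomial size for rules that are unaffected by duplicating pixels.

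**Any label tree.** With exact fusion, a single energy of polynomial size defeats all trees at once (Theorem 2). The loss is at least half the average distance between leaves, minus 3. Thus even exhaustive search over trees leaves a factor of $\log_2 k-O(1)$. Likewise, the $O(k)$ bound for one iteration of expansion is tight for the best label order, and therefore for random and adaptive orders.

Both results are unconditional. Our graphs have no cycles, so dynamic programming solves the examples exactly. The loss is caused by discarding labels during a single pass.

## 2. Related Work

### 2.1. Potts Energy

Let $P$ be a set of pixels, $E$ a set of neighboring pairs, and $\mathcal L$ a set of $k$ labels. The energy of a labeling $\boldsymbol x\in\mathcal L^P$ is

$$f(\boldsymbol x)=\sum_{p\in P}f_p(x_p)+\sum_{\{p,q\}\in E}w_{pq}\,[x_p\ne x_q],$$

where all unary terms and weights are nonnegative. An edge is *cut* if its ends have different labels. We write $\boldsymbol x^*$ for a minimizer.

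### 2.2. Hierarchical Fusion Algorithm

A *fusion* [8] of labelings $\boldsymbol x^a,\boldsymbol x^b$ gives each pixel $p$ one of the labels $x^a_p,x^b_p$. The set of all fusions is $Fuse(\boldsymbol x^a,\boldsymbol x^b)$. We call a fusion *exact* if it minimizes $f$ over this set.

A *label tree* $T$ is a rooted tree whose leaves are the labels and whose internal nodes have two children each. Let $\mathcal L_v$ be the set of labels below node $v$. Leaf $\alpha$ holds the constant labeling $\alpha$. A node $v$ with children $a,b$ holds a labeling $\boldsymbol x^v\in Fuse(\boldsymbol x^a,\boldsymbol x^b)$. The labeling at the root is the output $\hat{\boldsymbol x}$.

Hierarchies of graph-cut moves were introduced in [7, 3] for more general energies. The version above, with exact fusions, is that of [13]. For the complete binary tree with $k$ leaves, Theorem 1 and Eq. 14 of [13] give

$$f(\hat{\boldsymbol x})\le 2\log_2(k)\,f(\boldsymbol x^*). \tag{1}$$

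By *one iteration of expansion* we mean starting from the constant labeling with the first label, and then expanding each remaining label once. This is exact fusion on the tree that adds one leaf at a time.

We know of no earlier lower bound for Potts energy that allows an arbitrary fusion rule, or a tree chosen after seeing the energy.

### 2.3. Strahler Number and Ramsey's Theorem

The *Strahler number* $s(v)$ of a leaf is 0. For a node with children $a,b$, it is $s(a)+1$ if $s(a)=s(b)$, and $\max\{s(a),s(b)\}$ otherwise. We write $s(T)$ for the value at the root.

A tree of height $D$ and Strahler number $s\ge1$ has

$$k\le\sum_{i=0}^{s}\binom Di\le\min\{(D+1)^s,\ (eD/s)^s\} \tag{2}$$

leaves; see [4], where $s$ is called the rank. The first inequality follows by induction from Pascal's rule, since one child of the root has Strahler number below $s$.

Ramsey's theorem [11] states that for all $t,Z$ there is an $N$ with the following property. However the $t$-element subsets of an $N$-element set are colored with two colors, some $Z$-element subset has all its $t$-element subsets of one color. We use it to stop an algorithm from exploiting pixel coordinates. This use of the theorem is familiar from lower bounds for table search [14] and distributed algorithms [10].

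## 3. Lower Bound for Every Fusion Rule

### 3.1. Our Model

Fix a label tree $T$. A *fusion rule* draws a random seed, independently of the unary terms and shared by all nodes. At each internal node $v$ it selects $\boldsymbol x^v\in Fuse(\boldsymbol x^a,\boldsymbol x^b)$ as an arbitrary function of

- the seed,
- the weighted graph, and
- the unary terms $f_p(\alpha)$ for all $p\in P$ and $\alpha\in\mathcal L_v$.

The function may differ from node to node, and we do not limit the cost of computing it. The *approximation factor* of the rule is the least $c$ such that $\mathbb E f(\hat{\boldsymbol x})\le c\,f(\boldsymbol x^*)$ for all energies.

A node can reconstruct everything that happened in its subtree. Hence the model includes exact fusion, fusion with weights rescaled by level, and fusion guided by flows computed at descendants. It also includes methods that filter the costs of each label separately and then pick the cheapest label at each pixel, in the manner of [12], as long as the filter uses only the weighted graph and that label's costs. Such a method is a fusion rule on every tree.

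Fix $M\in[2,\infty]$. In this section the graph is a chain with pixels $1,\dots,n$ and unit weights, and every unary term is $0$ or $M$. A label is *free* at $p$ if it costs $0$ there. We call the energy a *list chain* if every pixel has a free label. For $M=\infty$, the unary terms are hard constraints.

Edge $\{p,p+1\}$ is *clean* in $\boldsymbol x$ if $x_p=x_{p+1}$ and this label is free at both pixels. Otherwise the edge is *broken*. Let $B(\boldsymbol x\mid I)$ count the broken edges with both ends in an interval $I$. A broken edge is cut or touches a pixel that pays $M\ge2$, so

$$B(\boldsymbol x\mid[1,n])\le f(\boldsymbol x). \tag{3}$$

We need two facts about a node $v$ with children $a,b$.

**(F1)** If no label of $\mathcal L_b$ is free anywhere in $I$, then $B(\boldsymbol x^v\mid I)\ge B(\boldsymbol x^a\mid I)$. Indeed, a clean edge of $\boldsymbol x^v$ in $I$ has a label from $\mathcal L_a$, so both its ends were copied from $\boldsymbol x^a$.

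**(F2)** If $p<q$ and no label of $\mathcal L_v$ is free at both $p$ and $q$, then $B(\boldsymbol x^v\mid[p,q])\ge1$. Indeed, consecutive clean edges have the same label.

### 3.2. Our Construction

The idea is as follows. Suppose that each child has many broken edges inside an interval on which one of its labels is free throughout. We place such intervals along the chain, alternating between the children, so that they overlap only near their ends. The parent cannot repair the old broken edges, and it must create another one wherever it changes from one child to the other. On average, each interval gains almost one broken edge. The difficulty is to make the children's intervals appear at the required positions, and Ramsey's theorem handles this.

Fix an integer $r\ge1$ and let $\theta=1-1/(2r)$.

A *frame* is a sequence of pixels $q_1<\dots<q_6$. A *cap* is a pair $q_1<q_2$. They define the following intervals.

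| | span | target | core |
|---|---|---|---|
| frame | $(q_1,q_6)$ | $[q_2,q_5]$ | $[q_3,q_4]$ |
| left cap | $[1,q_2)$ | $[1,q_1]$ | none |
| right cap | $(q_1,n]$ | $[q_2,n]$ | none |

An *$m$-layout* is a set of $6m+4$ pixels, read from left to right as a left cap, $m$ frames, and a right cap. Unary terms for $\mathcal L_v$ *fit* the layout if

1. labels of $\mathcal L_v$ are free only inside the spans, and
2. for each target, some label of $\mathcal L_v$ is free on that entire target.

Given $n$ and a fusion rule, an $m$-layout is *hard for $v$* if there are fitting unary terms for which

$$\sum_{\text{cores }C}\mathbb E\,B(\boldsymbol x^v\mid C)\ \ge\ m\,\theta\,s(v). \tag{4}$$

This is well defined because $\boldsymbol x^v$ does not depend on the unary terms of other labels.

A *block* is an increasing sequence of $5(2r+1)$ pixels, divided into consecutive groups $p_j^1<\dots<p_j^5$ for $j=0,\dots,2r$. It defines the frames

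$$F_j=(p_{j-1}^1,\ p_{j-1}^2,\ p_{j-1}^5,\ p_j^1,\ p_j^4,\ p_j^5),\qquad j=1,\dots,2r,$$

with cores $C_j=[p_{j-1}^5,p_j^1]$. Three properties are immediate. Consecutive frames have overlapping targets. The span of $F_j$ meets no core other than $C_j$. Finally, $F_j$ lies entirely to the left of $F_{j+2}$.

**Lemma 1.** *Let $v$ have children $a,b$. Suppose that no label of $\mathcal L_b$ is free anywhere in an odd core of a block, and no label of $\mathcal L_a$ is free anywhere in an even core. Then, for every seed,*

$$B(\boldsymbol x^v\mid[p_0^3,p_{2r}^3])\ \ge\sum_{j\text{ odd}}B(\boldsymbol x^a\mid C_j)+\sum_{j\text{ even}}B(\boldsymbol x^b\mid C_j)+2r-1.$$

*Proof.* Apply (F1) to each core. For $1\le j<2r$, we have $p_j^1\in C_j$ and $p_j^5\in C_{j+1}$, so (F2) gives a broken edge in $[p_j^1,p_j^5]$. These intervals and the cores lie in $[p_0^3,p_{2r}^3]$, and no two share an edge. □

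**Lemma 2.** *For every node $v$ and positive integers $m,Z$, there is an $N$, independent of $n$ and of the rule, such that every set of $N$ pixels has a $Z$-element subset in which all $m$-layouts are hard for $v$.*

*Proof.* We use induction from the leaves, for all $m$ and $Z$ simultaneously.

It suffices to find an $N_0$ such that every set of $N_0$ pixels contains *one* hard $m$-layout. To see this, color each layout according to whether it is hard. Ramsey's theorem gives a set of $\max\{Z,N_0\}$ pixels whose layouts all have one color, and that color must be "hard".

If $v$ is a leaf, make its label free exactly on the targets. Since $s(v)=0$, every layout is hard.

If the children satisfy $s(a)>s(b)$, take a layout that is hard for $a$, with unary terms witnessing this. Let all labels of $\mathcal L_b$ cost $M$ everywhere. By (F1), the layout is hard for $v$.

It remains to consider $s(a)=s(b)=s(v)-1$. Apply the induction hypothesis for $a$, and then for $b$ inside the resulting subset. Any large enough set thus contains $5m(2r+1)+4$ pixels among which every $mr$-layout is hard for both children.

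Use the first two and the last two of these pixels as caps, and divide the rest into $m$ consecutive blocks. The caps and the odd frames of all blocks form an $mr$-layout. Choose unary terms for $\mathcal L_a$ that witness its hardness. Do the same for $\mathcal L_b$ with the caps and the even frames. Neither choice affects the labeling of the other child.

Lemma 1 applies to each block. By linearity of expectation,

$$\sum_{\text{blocks}}\mathbb E\,B(\boldsymbol x^v\mid[p_0^3,p_{2r}^3])\ \ge\ 2mr\,\theta\,(s(v)-1)+m(2r-1)\ =\ 2r\,m\,\theta\,s(v). \tag{5}$$

In each block, consider the new frames

$$G_j=(p_0^1,\ p_{j-1}^2,\ p_{j-1}^3,\ p_j^3,\ p_j^4,\ p_{2r}^5),\qquad j=1,\dots,2r.$$

The target of $G_j$ is that of $F_j$, and its span contains the spans of $F_1,\dots,F_{2r}$. So whichever $G_j$ we select in each block, the chosen unary terms fit the $m$-layout formed by the selected frames and the caps.

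The cores of $G_1,\dots,G_{2r}$ partition the edges of $[p_0^3,p_{2r}^3]$. In each block, select the frame whose core has the most broken edges in expectation. This retains at least a $1/(2r)$ fraction of the sum in Eq. 5, which gives Eq. 4. □

### 3.3. Optimality Bounds

**Theorem 1.** *Let $T$ be a label tree with $s=s(T)\ge1$, and let $r\ge1$ be an integer. There is an $n$ such that, for every fusion rule on $T$, some list chain with $n$ pixels has $f(\boldsymbol x^*)>0$ and*

$$\mathbb E f(\hat{\boldsymbol x})\ \ge\ \frac{2r-1}{2r+1}\;s\;f(\boldsymbol x^*).$$

*In particular, every fusion rule on $T$ has approximation factor at least $s(T)$.*

*Proof.* Choose a node $v$ whose children $a,b$ both have Strahler number $s-1$. By Lemma 2, if $n$ is large enough, there are $5(2r+1)+4$ pixels among which all $r$-layouts are hard for both children. Set aside the first two and the last two, and regard the rest as one block. We use the following layouts.

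- For $a$: the first two pixels, the odd frames, and the right cap $(p_{2r}^1,p_{2r}^2)$.
- For $b$: the left cap $(p_0^4,p_0^5)$, the even frames, and the last two pixels.

Choose unary terms witnessing their hardness. Let all labels outside $\mathcal L_v$ cost $M$ everywhere.

No span of a cap meets a core, so Lemma 1 applies and gives

$$\mathbb E\,B(\boldsymbol x^v\mid[1,n])\ \ge\ 2r\theta(s-1)+2r-1\ =\ (2r-1)s.$$

By (F1), the same bound holds at every ancestor of $v$. By Eq. 3, $\mathbb E f(\hat{\boldsymbol x})\ge(2r-1)s$.

On the other hand, the chain is covered by $2r+2$ targets: $[1,p_0^4]$, the targets of $F_1,\dots,F_{2r}$, and $[p_{2r}^2,n]$. Each has a label that is free throughout it. Hence the energy is a list chain, and $f(\boldsymbol x^*)\le2r+1$. Finally, $f(\boldsymbol x^*)>0$, because no label is free on both $C_1$ and $C_2$. □

The height of the tree is the number of parallel rounds of fusion. Combining Theorem 1 with Eq. 2 gives a trade-off between rounds and accuracy.

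**Corollary 1.** *Every fusion rule on a fixed tree of height $O(\log k)$ has approximation factor $\Omega(\log k)$. A fusion rule with factor $c$ needs a tree of height at least $k^{1/c}-1$.*

The value of $n$ in Theorem 1 is an iterated Ramsey number. This size is needed in our proof only because a rule may react to distances between pixels. Call a rule *resolution independent* if its expected output energy on a list chain does not change when a pixel is replaced by two adjacent copies.

**Corollary 2.** *For a resolution independent rule, the inequality in Theorem 1 holds on a list chain with at most $6k^{\log_2(2r)}+1$ pixels. In particular, $6k+1$ pixels suffice to force a factor of $s(T)/3$.*

*Proof.* Consider the unary terms built in Lemma 2 for an $m$-layout at $v$. At most $2^{s(v)}$ labels are free anywhere, each on a union of at most $mr^{s(v)}+2$ intervals. All three cases of the induction preserve these bounds, so we may include them in the definition of a hard layout.

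The energy in Theorem 1 is then described by at most $2^s(r^s+2)\le3(2r)^s$ intervals. Contract each maximal run of pixels with identical unary terms. At most $6(2r)^s+1$ pixels remain, the optimum is still positive and at most $2r+1$, and the expected output energy is unchanged. Since $s\le\log_2k$, the claim follows. □

### 3.4. A Matching Rule for Chains

We now show that Theorem 1 is exact for list chains and the complete tree. The rule adapts the classical greedy algorithm for covering by intervals. A *free run* of a labeling is a maximal interval on which the labeling is constant and has zero unary cost.

**Algorithm 1: GREEDY FUSION**

```
1  p := 1
2  while p ≤ n
3      if p lies in a free run of x^a or x^b
4          take such a run with the largest right end q
5          copy its label to pixels p, ..., q of x^v
6      else
7          q := p and copy the label of p from x^a to x^v
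8      p := q + 1
9  return x^v
```

**Proposition 1.** *On a tree of height $D$, Alg. 1 has approximation factor at most $D$ on list chains. Hence, for the complete binary tree, the best factor of a fusion rule on list chains is exactly $\log_2k$.*

*Proof.* We may assume that $\boldsymbol x^*$ uses only free labels, since moving a pixel to a free label saves $M\ge2$ and cuts at most two edges. Let $I_1,\dots,I_t$ be its maximal constant intervals from left to right, so that $f(\boldsymbol x^*)=t-1$.

Fix $I_j$, with label $\alpha$, and follow the path from leaf $\alpha$ to the root. Alg. 1 selects a free label wherever a child offers one. So all labelings on this path have zero unary cost on $I_j$.

Let $\sigma(v)$ count the pixels $p\in I_j$ with $p>1$ and $x^v_{p-1}\ne x^v_p$. It is 0 at the leaf. Let $a$ be the child of $v$ on the path. Then $\boldsymbol x^a$ divides $I_j$ into at most $\sigma(a)+1$ constant pieces. An iteration of the loop that starts in a piece reaches at least the end of that piece. Thus at most $\sigma(a)+1$ iterations start in $I_j$.

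The label of $\boldsymbol x^v$ changes only where an iteration starts, so $\sigma(v)\le\sigma(a)+1$. For $j=1$, the iteration starting at pixel 1 is not counted, and $\sigma$ stays 0. Summing over $j$ at the root gives $f(\hat{\boldsymbol x})\le D(t-1)$. The last statement follows from Theorem 1. □

## 4. Lower Bound for Every Label Tree

In Sec. 3, the energy was built for a known tree. We now return to exact fusion and build the energy first. Ties between exact fusions may be broken arbitrarily.

Let $d(\alpha,\beta)$ be the number of edges between leaves $\alpha$ and $\beta$ in $T$. Let $\bar d(T)$ be its average over pairs of distinct labels.

### 4.1. Our Energy

Let $k\ge4$, $K=k-2$ and $N=K^2$. The graph has one component $H_{\alpha\beta}$ for each ordered pair of distinct labels. Within it, we call the labels other than $\alpha,\beta$ *ordinary*, and number them $1,\dots,K$. We use the same numbering in $H_{\alpha\beta}$ and $H_{\beta\alpha}$.

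The component is a chain with a *driver* attached at each end. Its intended labeling is $\beta$ on the left and $\alpha$ on the right. On the way from leaf $\alpha$ to its common ancestor with $\beta$, the left driver forces a new label into the chain at every fusion. Each new label pushes $\alpha$ farther back, and the pixels that $\alpha$ loses cannot be labeled cheaply again.

**The chain.** Its pixels are $-N,\dots,N+1$. The two ends are called *ports*. Edge $\{i,i+1\}$ has weight

$$w_i=1+\frac{N+1-|i|}{k(N+1)}.$$

These weights lie in $(1,1+1/k]$ and decrease strictly away from the middle edge. For a pixel $i$ that is not a port, and an ordinary label $\gamma$, set

$$f_i(\gamma)=[\,i\equiv\gamma \pmod K\,],\qquad f_i(\alpha)=5\,[i\le0],\qquad f_i(\beta)=5\,[i\ge1].$$

On any interval of non-port pixels, the total costs of two ordinary labels differ by at most 1.

**The drivers.** Let $p$ be the left port, $W=3K+3$ and $Q=K^2W+3$. For each ordered pair $(\gamma,\delta)$ of ordinary labels, possibly equal, add two pixels $u_{\gamma\delta}$ and $z_{\gamma\delta}$. Join $u_{\gamma\delta}$ to $p$ with weight $W$, and to $z_{\gamma\delta}$ with weight $4W$. The unary terms are as follows.

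| pixel | $\beta$ | $\alpha$ | ordinary label $\lambda$ |
|---|---|---|---|
| $z_{\gamma\delta}$ | $0$ | $10W$ | $5W$ if $\lambda=\delta$, otherwise $(10+5\lambda)W$ |
| $u_{\gamma\delta}$ | $0$ | $8W$ | $6W$ if $\lambda=\gamma$, otherwise $(8+6\lambda)W$ |
| $p$ | $0$ | $3Q$ | $Q+3\lambda$ |

The right driver is the same with $\alpha$ and $\beta$ exchanged.

Each component is a tree with $O(k^2)$ pixels. The intended labeling pays only $w_0=1+1/k$ in each component, and no constant labeling of a component has zero cost. Therefore

$$0<f(\boldsymbol x^*)\le k(k-1)(1+1/k). \tag{6}$$

### 4.2. Behavior of Exact Fusion

Fix any label tree and a component $H_{\alpha\beta}$. Let $v_0$ be the leaf $\alpha$, and let $v_1,\dots,v_h$ be its successive ancestors whose label sets exclude $\beta$. For $1\le t\le h$, let $\gamma_t$ be the smallest label in $\mathcal L_{v_t}\setminus\mathcal L_{v_{t-1}}$. These labels are ordinary and distinct, so $h\le K$.

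**Lemma 3.** *The left port has label*

1. *$\beta$ at every node $v$ with $\beta\in\mathcal L_v$;*
2. *$\min\mathcal L_v$ at every node $v$ with $\alpha,\beta\notin\mathcal L_v$;*
3. *$\gamma_t$ at $v_t$, for $1\le t\le h$.*

*Proof.* In an exact fusion, no pixel can lower the energy by switching to its other offered label. So a pixel takes the cheaper label whenever the unary gap exceeds the total weight of its edges.

The edges at $p$ weigh less than $Q$ in total. Hence $p$ prefers $\beta$ to all labels, and any ordinary label to $\alpha$. This proves part 1.

The edge at $z_{\gamma\delta}$ weighs $4W$, and all its unary gaps are at least $5W$. So at node $v$, this pixel holds its cheapest label in $\mathcal L_v$.

The edges at $u_{\gamma\delta}$ weigh $5W$, and all its gaps are at least $6W$, except that between $\alpha$ and $\gamma$. Suppose it is offered these two labels, and count its unary term together with its two edges. If $z_{\gamma\delta}$ receives $\alpha$ in this fusion, then $\alpha$ costs at most $9W$ and $\gamma$ at least $10W$. Otherwise, $\alpha$ costs at least $12W$ and $\gamma$ at most $11W$. Thus it chooses $\alpha$ exactly when $z_{\gamma\delta}$ does.

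We prove part 2 by induction. At such a node, $u_{\gamma\delta}$ holds $\gamma$ if $\gamma\in\mathcal L_v$, and holds $\min\mathcal L_v$ otherwise. The port is offered $\lambda=\min\mathcal L_v$ and some $\lambda'>\lambda$. At least $K$ of its driver neighbors hold $\lambda$, and exactly $K$ hold $\lambda'$. Switching from $\lambda'$ to $\lambda$ saves at least 3 in the unary term, loses nothing on the driver edges, and loses less than 2 on the chain edge. So the port takes $\lambda$.

For part 3, follow $u_{\gamma\delta}$ along $v_0,\dots,v_h$. It starts with $\alpha$. A joining subtree that does not contain $\gamma$ offers it another ordinary label, which loses to both $\alpha$ and $\gamma$. So its label can change only at the node $v_j$ where $\gamma$ joins. There it takes $\gamma$ exactly when $z_{\gamma\delta}$ does not hold $\alpha$, that is, when $\delta\in\mathcal L_{v_j}$.

Consequently, a label that joins at $v_j$ is held by exactly $|\mathcal L_{v_j}|-1$ driver neighbors of $p$ at each of $v_j,\dots,v_h$. This number increases strictly with $j$.

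At $v_1$, the port takes $\gamma_1$ over $\alpha$. At $v_t$ with $t\ge2$, it is offered $\gamma_{t-1}$ and $\gamma_t$. Switching to $\gamma_t$ saves at least $W$ on the driver edges and loses less than $3K+2<W$ elsewhere. So it takes $\gamma_t$. □

Put $i_0=0$, and let $i_t$ be the smallest integer greater than $i_{t-1}$ with $i_t\equiv\gamma_t\pmod K$. Note that $i_t\le tK\le N$.

**Lemma 4.** *For $1\le t\le h$, the labeling at $v_t$ assigns $\gamma_t$ to the chain pixels $i<i_t$, and $\alpha$ to the chain pixels $i\ge i_t$.*

*Proof.* First, if $\alpha,\beta\notin\mathcal L_v$, then the whole chain has label $\min\mathcal L_v$ at $v$. Indeed, by induction both children are constant on the chain, and by Lemma 3 both ports take $\min\mathcal L_v$. Relabeling a maximal run of the other label would remove two cuts and add at most 1 in unary cost.

Now use induction on $t$. At $v_t$, the joining subtree offers $\gamma_t$ on the whole chain. The left port takes $\gamma_t$. The right port takes $\alpha$, by part 1 of Lemma 3 for the right driver.

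Let $j$ be the first chain pixel that takes $\alpha$, and let $j_0=\max\{i_{t-1},1\}$. Then $j\ge j_0$. For $t\ge2$, this is because $\alpha$ is not offered earlier. For $t=1$, a non-port pixel $i\le0$ labeled $\alpha$ would, by switching, save at least 4 in its unary term and pay less than 4 on its edges.

All chain pixels after $j$ take $\alpha$. Otherwise, giving them $\alpha$ would remove a cut without raising any term.

For $t\ge2$, no chain pixel keeps $\gamma_{t-1}$. A maximal run of that label would have $\gamma_t$ on its left. Relabeling the run with $\gamma_t$ would remove a cut of weight greater than 1, create no cut, and add at most 1 in unary cost.

So the chain is labeled $\gamma_t$ before $j$ and $\alpha$ from $j$ on. Every $j\in[j_0,N+1]$ gives a valid fusion, with energy

$$\text{const}+w_{j-1}+\bigl|\{i:\ j_0\le i<j,\ i\equiv\gamma_t\!\!\pmod K\}\bigr|.$$

The weight $w_{j-1}$ decreases strictly with $j$, and varies by less than 1 in total. The unique best $j$ is therefore the first pixel from $j_0$ on that is congruent to $\gamma_t$. This pixel is $i_t$, since for $t\ge2$ we have $i_{t-1}\equiv\gamma_{t-1}\not\equiv\gamma_t$. □

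### 4.3. Optimality Bounds

**Theorem 2.** *For every $k\ge4$, there is a Potts energy on a forest with $O(k^4)$ pixels, with $f(\boldsymbol x^*)>0$, such that exact fusion on every label tree $T$ gives*

$$\frac{f(\hat{\boldsymbol x})}{f(\boldsymbol x^*)}\ \ge\ \frac{\bar d(T)}2-3\ \ge\ \log_2k-7.$$

*For one iteration of expansion, in any label order, the ratio is at least $k/6-3$.*

*Proof.* We use the energy of Sec. 4.1. Fix a pair $\{\alpha,\beta\}$. Let $h_\alpha$ be the number $h$ of Sec. 4.2, and define $h_\beta$ symmetrically. Then $h_\alpha+h_\beta=d(\alpha,\beta)-2$.

Suppose $h=h_\alpha\ge1$. By Lemma 4, in $H_{\alpha\beta}$ the label $\alpha$ has *lost* pixels $1,\dots,i_h-1$ at $v_h$. It never regains them, because no subtree that joins later contains $\alpha$.

The reflection $i\mapsto1-i$ turns $H_{\beta\alpha}$ into $H_{\alpha\beta}$, except that an ordinary label $\gamma$ now pays at the pixels congruent to $1-\gamma$. The proof of Lemma 4 applies with these residues and gives positions $i'_t$.

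We have $i_1+i'_1=K+1$. For $t\ge2$, the steps $i_t-i_{t-1}$ and $i'_t-i'_{t-1}$ lie in $[1,K-1]$ and are opposite modulo $K$, so they sum to $K$. Thus $\alpha$ loses $Kh_\alpha-1$ pixels in the two components together, *whatever the labels $\gamma_t$ are*. As a lower bound, this also holds for $h_\alpha=0$. Similarly, $\beta$ loses at least $Kh_\beta-1$ pixels.

In one component, the pixels lost by $\alpha$ and $\beta$ form an interval $J$ at the middle of the chain. In $\hat{\boldsymbol x}$, each pixel of $J$ has an ordinary label or pays 5. Divide $J$ into maximal constant runs. A run of length $\ell$ costs at least $\lfloor\ell/K\rfloor\ge\ell/K-1$, and each cut between runs costs more than 1. So the component has energy at least $|J|/K-1$.

The two components together have energy at least

$$h_\alpha+h_\beta-2/K-2\ \ge\ d(\alpha,\beta)-5.$$

We may assume $\bar d=\bar d(T)\ge5$, since otherwise the first inequality of the theorem is trivial. Summing over pairs and using Eq. 6 and $\bar d\le k$, we get

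$$\frac{f(\hat{\boldsymbol x})}{f(\boldsymbol x^*)}\ \ge\ \frac{\bar d-5}{2(1+1/k)}\ \ge\ \frac{\bar d}2-3.$$

To bound $\bar d$, we count the unordered pairs of leaves at distance at most $y$. Choose the deeper leaf of the pair, in at most $k$ ways, and its distance $j$ to the lowest common ancestor. The other leaf is at depth at most $\min\{j,y-j\}-1$ below the other child of that ancestor. So the number of pairs is at most

$$k\sum_{j}2^{\min\{j,\,y-j\}-1}\ \le\ 2k\cdot2^{y/2}.$$

This is a fraction at most $2^{(y-y_0)/2}$ of all pairs, where $y_0=2\log_2(k-1)-4$. Integrating over $0\le y\le y_0$, or trivially if $y_0<0$, we obtain

$$\bar d\ \ge\ y_0-\frac{2}{\ln2}\ \ge\ 2\log_2k-8.$$

Finally, in the tree for expansion, the $i$-th and $j$-th labels are at distance at least $|i-j|$. Hence $\bar d\ge(k+1)/3$, which gives the last claim. □

Since the same energy works for all trees, Theorem 2 also applies when the tree is random, or is built during the run by deciding which two labelings to fuse next.

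## 5. Conclusions

We showed that the bound $2\log_2k$ in Eq. 1 is within a factor of $2+o(1)$ of the best possible for one pass, in two senses. On the complete tree, no fusion rule that sees only the unary terms of its own subtree has a factor below $\log_2k$. With exact fusion, no choice of tree has a factor below $\log_2k-7$. These are worst-case statements, and they do not conflict with the good results on stereo reported in [13].

Our bounds do not cover an arbitrary rule combined with a random or data-dependent tree. They also give nothing for an arbitrary rule on the serial tree, whose Strahler number is 1. Finally, for the complete tree and general graphs, the best factor of a fusion rule lies between $\log_2k$ and $2\log_2k$, and we have not determined its exact value.
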